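# The Price of a Differentiable SVD in Learned Proximity Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Lemane learns the stopping probabilities of a random walk by backpropagating through a truncated SVD of the resulting log-proximity matrix. Its factorization is therefore asked to be both nearly optimal and differentiable in the trained parameters. Can any factorization, however it is computed, meet both demands?

We show that in general it cannot, and we determine the price. Let a matrix depend on $k$ parameters, let the benchmark be its best rank-$d$ approximation, let the embedding have width $r=d+q$, and require the gradient to have a finite $p$-th moment. If only the product $XY^\top$ is differentiated, the best worst-case Frobenius ratio is exactly $\max\{1,\sqrt{(\nu+1)/(q+1)}\}$, where $\nu\le r$ is the largest integer with $\nu(\nu+3)/2\le\min\{k,p\}$. If the embedding vectors are differentiated and $d\ge k-1$, the ratio is $1$ for $q\ge\min\{k-1,\lfloor p\rfloor\}$ and infinite otherwise. Both obstructions occur for Lemane's own matrices on simple undirected graphs. With its default of 15 hops and 128 dimensions, a differentiable product costs a factor of exactly $\sqrt5$, and exactly four spare dimensions remove this cost.

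## 1 Introduction

Many node embedding methods build a matrix $M$ of pairwise proximities and factor it as $M\approx XY^\top$. The rows of $X$ and $Y$ then represent the nodes. In Lemane, Zhang, Xie, Wang and Huang [1] make the proximity trainable. Their matrix $M(\alpha)$ is the truncated logarithm of a random-walk proximity whose stopping probabilities $\alpha_0,\dots,\alpha_L$ are fitted by gradient descent.

That paper asks two things of the factorization. Its training procedure calls a differentiable SVD, so that gradients reach $\alpha$. Its Theorem 4 guarantees, for the final $\alpha$, an error within $1+\epsilon$ of the best rank-$d$ error. It is natural to ask whether one factorization can have both properties over the whole parameter space.

The exact truncated SVD is known to be ill-conditioned when $\sigma_d$ is close to $\sigma_{d+1}$, but this does not settle the question. Near such a tie, both singular directions are almost equally good, so the slack $\epsilon$ seems to leave room to interpolate between them. For a normalized linear proximity, this intuition is correct (Theorem 4). For Lemane's proximity, it is false.

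**Contribution.** We determine how accuracy, embedding width and regularity trade against each other. The answer depends on what the loss reads.

Lemane's link prediction loss reads only the scores $XY^\top$. For scores, Theorem 1 gives the exact worst-case ratio for every number of parameters, rank, width and gradient moment. A simple tapered SVD attains it. About $\sqrt{2k}$ spare dimensions are necessary and sufficient for a smooth, nearly optimal factorization when $d$ is large.

The node classification loss also reads the coordinates of $X$ and $Y$. For vectors, Theorem 2 shows that the ratio drops from infinity to $1$ at a single width when $d\ge k-1$. Smoothness then takes exactly $k-1$ spare dimensions.

Theorem 3 builds graphs on which Lemane's matrices exhibit both obstructions. The lower bounds allow exceptional sets of measure zero, so the rarity of exact ties does not avoid them.

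## 2 Related Work

**Differentiable SVD.** Backpropagation through an SVD is developed in [2] and used for learned low-rank approximation in [3]. Stabilized gradients near ties are proposed in [4]. Dym, Lawrence and Siegel [5] prove topological obstructions to continuous canonicalization, a problem related to the choice of signs and bases.

**Parameter-dependent matrices.** The codimension of eigenvalue ties goes back to von Neumann and Wigner [6]. Dieci and Pugliese [7] study the sign changes of singular vectors around ties. Breiding and Vannieuwenhoven [8] compute the condition number of best low-rank approximation, and Franco [9] studies its measurability and continuity. These works concern exact decompositions, whereas our lower bounds cover every approximate one. Kressner and Lam [10] approximate a matrix family with a fixed random test matrix, which is also the first step of our upper bound for vectors.

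**Shrinkage.** Subtracting $\sigma_{r+1}$ from all singular values gives a continuous approximation with ratio $\sqrt{(r+1)/(r+1-d)}$. The same tradeoff appears in Frequent Directions [11]. Theorem 1 shows when it is optimal and improves it in every other case. Our algorithm uses the firm shrinkage function of Gao and Bruce [12], with thresholds placed at two singular values.

**Topological tools.** It is classical that a rank-$d$ vector bundle over a $j$-dimensional complex embeds in a trivial bundle of rank $d+j$, and that Stiefel–Whitney classes obstruct smaller embeddings [13, 14]. Our upper bound has to work without a spectral gap, where there is no such bundle. We also use the principle that $W^{1,p}$ maps retain topological information up to dimension $\lfloor p\rfloor$, together with the associated averaging and skeleton constructions [15, 16, 17]. A related Sobolev threshold for frames of gapped projectors appears in [18]. We know of no earlier determination of the approximation ratios studied here.

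## 3 Framework

Section 3.1 recalls the matrices that Lemane factorizes. Section 3.2 defines the price of differentiability.

### 3.1 Trainable Proximity Matrices

Let $P=D^{-1}A$ be the transition matrix of a graph, and let $\delta\in(0,1)$. For $\alpha\in[0,1]^{L+1}$, the training procedure of [1] forms

$$
w_l=\alpha_l\prod_{i<l}(1-\alpha_i),\qquad S(\alpha)=\sum_{l=0}^{L}w_lP^l,\qquad M(\alpha)=\log\max\{1,S(\alpha)/\delta\}, \tag{1}
$$

where the last operation is entrywise. More generally, a *$k$-parameter family* is any continuous map $M:[0,1]^k\to\mathbb R^{n\times n}$. We write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, and $\mathrm{opt}_d(M)=(\sum_{i>d}\sigma_i^2)^{1/2}$ for the best rank-$d$ error.

### 3.2 Regular Solutions and Their Price

Fix integers $d\ge1$ and $r=d+q$ with $q\ge0$. A *score solution* assigns to each $\alpha$ a matrix $B(\alpha)$ of rank at most $r$. A *vector solution* assigns a pair $X(\alpha),Y(\alpha)\in\mathbb R^{n\times r}$, and we then put $B=XY^\top$.

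For $1\le p\le\infty$, a solution is *$p$-regular* if it is bounded and belongs to the Sobolev space $W^{1,p}$. Membership means that, up to a null set, it is absolutely continuous on almost every axis-parallel segment, and its gradient at a uniformly random $\alpha$ has a finite $p$-th moment. Three cases matter most for training:

- For $p=1$, the pointwise gradient accounts for all change along almost every segment, with no hidden jumps.
- For $p=2$, the gradient also has finite variance.
- For $p=\infty$, the gradient is bounded. We put $\lfloor\infty\rfloor=\infty$.

A ratio $C\ge1$ is *attainable* for a family if, for every $\epsilon>0$, some $p$-regular solution satisfies

$$
\|M(\alpha)-B(\alpha)\|_F\le C\cdot\mathrm{opt}_d(M(\alpha))+\epsilon \tag{2}
$$

for almost every $\alpha$. The *prices* $\rho_{\rm s}(k,p)$ and $\rho_{\rm v}(k,p)$ are the infima of the ratios attainable for all $k$-parameter families of all sizes, by score and vector solutions respectively.

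**Remark.** The additive term only strengthens our lower bounds. If $M(\alpha)$ always has rank above $d$, attaining ratio $1$ is the same as having a $(1+\epsilon)$-approximation for every $\epsilon$.

The price for $p=\infty$ is also the price for continuous solutions and for $C^\infty$ solutions. Indeed, a continuous solution can be approximated uniformly by a polynomial one. For scores, the rank bound is then restored by replacing $B$ with $B\psi(B^\top B)$, where $\psi$ is a smooth cutoff that vanishes near zero.

## 4 Differentiable Factorization

### 4.1 Scores

Define

$$
c(\nu)=\frac{\nu(\nu+3)}2,\qquad \mu(x)=\max\{\nu\in\mathbb Z_{\ge0}:c(\nu)\le x\}.
$$

The values $c(\nu)=0,2,5,9,14,20,\dots$ count the conditions needed to tie $\nu+1$ singular values. Algorithm 1 spreads the truncation over a window too long to collapse, except on a set of high codimension.

> **Algorithm 1: Tapered-SVD**
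>
> **Input:** a matrix $M$, integers $0\le\nu\le r$, and a matrix $G$ drawn once, before training, uniformly from a small Frobenius ball.
>
> 1. Compute the top $r+1$ singular triples $(\sigma_i,u_i,v_i)$ of $M+G$, and set $a\leftarrow\sigma_{r+1}$.
> 2. If $\nu=r$, set $f(x)=(x-a)_+$.
> 3. Otherwise set $b\leftarrow\sigma_{r-\nu}$ and $f(x)=\min\{x,\frac{b}{b-a}(x-a)_+\}$, with $f(x)=x$ if $b=a$.
> 4. Return $B=\sum_{i\le r}f(\sigma_i)u_iv_i^\top$.

**Theorem 1.** *Let $k\ge1$, $1\le p\le\infty$ and $\nu=\min\{r,\mu(\min\{k,p\})\}$. Then*

$$
\rho_{\rm s}(k,p)=\max\left\{1,\sqrt{\frac{\nu+1}{q+1}}\right\}.
$$

*On a Lipschitz family, Algorithm 1 is almost surely $p$-regular and satisfies (2) with this ratio, with $\epsilon$ proportional to the radius of the ball.*

Proofs are given in Appendix A. Without spare dimensions, two parameters already force a choice between ratio $\sqrt2$ and the loss of $2$-regularity. One spare dimension gives ratio $1$ and all moments below the fifth, for any number of parameters. Letting $k,p\to\infty$ shows that a single continuous rank-$d$ routine for all matrices has best possible ratio $\sqrt{d+1}$.

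### 4.2 Embedding Vectors

Lemane's classification loss multiplies the concatenation of $X$ and $Y$ by a fixed matrix. It therefore depends on the signs and the basis chosen for the factors. Making these choices consistently is more expensive.

**Theorem 2.** *Let $t=\min\{k-1,\lfloor p\rfloor\}$.*

1. *If $q\ge t$, then $\rho_{\rm v}(k,p)=1$.*
2. *If $q<\min\{t,\lfloor(k+d-1)/2\rfloor\}$, then $\rho_{\rm v}(k,p)=\infty$.*

*In particular, when $d\ge t$, the price is $1$ for $q\ge t$ and infinite for $q<t$.*

## 5 The Price for Lemane

The matrices in (1) have a special form, so they could be easier than general families. The next theorem shows that they lose only a constant number of parameters in the worst case, provided that $d$ is large enough.

Let $\rho^L_{\rm s}(p)$ and $\rho^L_{\rm v}(p)$ be the prices restricted to the families (1), over all $\delta$ and all connected simple undirected graphs. Theorems 1 and 2 bound them from above with $k=L+1$.

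**Theorem 3.** *Let $L\ge3$.*

1. *With $\nu'=\min\{r-1,\mu(\min\{L-1,p\})\}$, we have $\rho^L_{\rm s}(p)\ge\sqrt{(\nu'+1)/(q+1)}$.*
2. *If $q<\min\{\lfloor p\rfloor,\lfloor L/2\rfloor-1,d-1\}$, then $\rho^L_{\rm v}(p)=\infty$.*
3. *For every $C\ge1$ there is $d_0(L,C)$ such that $\rho^L_{\rm v}(p)\ge C$ whenever $d\ge d_0$ and $q<\min\{\lfloor p\rfloor,L-3\}$.*

The experiments in [1] use $L=15$ and $d=128$. Since $\mu(14)=\mu(16)$, our bounds for scores coincide at this setting for every $p$.

**Table 1: Exact worst-case price for Lemane's scores, with $L=15$ and $d=128$.**

| Gradient moment $p$ | $[1,2)$ | $[2,5)$ | $[5,9)$ | $[9,14)$ | $[14,\infty]$ |
|---|---|---|---|---|---|
| Best ratio at width 128 | $1$ | $\sqrt2$ | $\sqrt3$ | $2$ | $\sqrt5$ |
| Least width with ratio 1 | 128 | 129 | 130 | 131 | 132 |

For vectors at the same setting, the least width with a finite price is exactly $128+\lfloor p\rfloor$ when $p<7$. For larger $p$, it lies between 134 and 143.

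Ties alone do not explain these costs. On an undirected graph, the normalized linear proximity $D^{1/2}S(\alpha)D^{-1/2}$ can have ties along entire hypersurfaces. Its eigenvectors, however, do not depend on $\alpha$, and this makes smoothness free.

**Theorem 4.** *Let $M(\alpha)=U\,\mathrm{diag}(\lambda(\alpha))\,V^\top$, with constant orthogonal $U,V$ and smooth $\lambda$. Then smooth vector solutions of width $d$ attain ratio $1$.*

## 6 Conclusion

A nearly optimal rank-$d$ factorization of Lemane's matrix cannot always be made differentiable in the stopping probabilities. For large $d$, smoothness takes $\Theta(\sqrt L)$ spare dimensions for scores and $\Theta(L)$ for vectors. Finite gradient variance takes only one and two, respectively.

These are worst-case results about the factorization itself. They do not predict the behavior of a particular loss on a benchmark dataset, and we do not estimate the size of the finite moments. Two gaps remain for vectors: the threshold when $2t>k+d-1$, and Lemane's exact threshold at $d=128$ for $p\ge7$.

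## A Proofs

We use standard dimension counting for semialgebraic sets [19] and the following two facts.

- **(F1)** A bounded semialgebraic set of dimension $j$ can be covered by $O(h^{-j})$ balls of radius $h\le1$ [20].
- **(F2)** If $f:[0,\infty)\to\mathbb R$ is $K$-Lipschitz and $f(0)=0$, then $M\mapsto\sum_if(\sigma_i)u_iv_i^\top$ is $K$-Lipschitz in Frobenius norm [21].

**Lemma 1.** *The semialgebraic set of $n\times n$ matrices with $\sigma_i=\sigma_{i+\nu}$ has codimension at least $c(\nu)$.*

*Proof.* This is the count of [6]. The set is the image of triples $(U,\Sigma,V)$ forming a set of dimension $n(n-1)+n-\nu$. Rotating the tied columns of $U$ and $V$ together is a free action of $O(\nu+1)$ on each fiber. The image therefore has dimension at most $n^2-\nu-\nu(\nu+1)/2$. ∎

Call a continuous family on a compact set $N$ *$C$-hard with margin $\epsilon>0$* if no continuous solution satisfies (2) at every point of $N$. The solution type, scores or vectors, is fixed throughout each argument. Transporting solutions back to the original family gives three rules.

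- **(H1)** Hardness and its margin are preserved by $M\mapsto UMV^\top$, for constant $U,V$ with orthonormal columns. Multiplying $M$ by a positive constant scales the margin.
- **(H2)** Every continuous family within uniform Frobenius distance $\epsilon/(2C+2)$ is $C$-hard with margin $\epsilon/2$. This holds because $\mathrm{opt}_d$ is $1$-Lipschitz.
- **(H3)** Let $U,V$ be continuous invertible families whose condition numbers have product at most $C/C'$. Then $UMV$ is $C'$-hard with margin $\epsilon/\max_N(\|U^{-1}\|\|V^{-1}\|)$.

**Lemma 2.** *Let $1\le\tau\le\min\{k,p\}$, and let $N\subseteq[0,1]^k$ be compact and coverable by $O(h^{-\tau})$ balls of radius $h$. If the restriction of a family to $N$ is $C$-hard, then $p$-regular solutions do not attain $C$ for that family.*

*Proof.* Shrink $N$ slightly toward the center of the cube. By uniform continuity and (H2), all translates $N+z$ with $|z|\le z_0$ are then hard with a common margin $\epsilon$, for some $z_0>0$. We may also assume that they lie in a compact subset $Q$ of the open cube.

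Suppose that a $p$-regular solution $u$, meaning $B$ or $(X,Y)$, satisfies (2) with $\epsilon/2$. Let $u_h(x)$ be its mean over the ball of radius $h$ around $x\in Q$. This is continuous in $x$. Fix $\eta>0$, and call $x$ *bad* if the mean of $|u-u_h(x)|$ over that ball is at least $\eta$.

By the Poincaré and Hölder inequalities, the integral of $|\nabla u|^\tau$ over the ball around a bad point is $\Omega(h^{k-\tau})$. A maximal disjoint collection of such balls therefore has $O(h^{\tau-k})$ members and total volume $O(h^\tau)$. Since $|\nabla u|^\tau$ is integrable, its integral over their union tends to zero. So the collection in fact has $o(h^{\tau-k})$ members.

The doubled balls cover all bad points. Each of them meets $N+z$ for a set of $z$ of volume $O(h^{k-\tau})$. Hence, for all small $h$, some translate $N+z$ contains no bad point.

For each $x$ in this translate, there is a point $y$ within distance $h$ at which (2) holds and $|u(y)-u_h(x)|<\eta$. For vectors, use $u_h$ as the solution. For scores, replace each singular value $\sigma$ of $u_h$ by $(\sigma-\eta)_+$. This operation is continuous, restores rank at most $r$, and changes the matrix by at most $\sqrt n\,\eta$.

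Since $u$ is bounded and $M$ is uniformly continuous, small $\eta$ and $h$ give a continuous solution on $N+z$ with additive error at most $\epsilon$. This contradicts hardness. ∎

### Proof of Theorem 1

**Upper bound.** By uniform approximation, we may assume that $M$ is Lipschitz. The case $n\le r$ is trivial. Adding $G$ costs only $(C+1)\|G\|_F$ in (2), so it suffices to compare $B$ with $M+G$.

Algorithm 1 keeps the first $r-\nu$ singular values and decreases each of the next $\nu$ by at most $a$. Thus

$$
\|M+G-B\|_F^2\le(\nu+1)a^2+\sum_{i>r+1}\sigma_i^2,\qquad
\mathrm{opt}_d(M+G)^2\ge(q+1)a^2+\sum_{i>r+1}\sigma_i^2 .
$$

This gives the ratio. It remains to prove regularity.

If $\nu=r$, then $B$ is Lipschitz by (F2) and the Lipschitz continuity of $a$. Suppose that $\nu<r$, and put $c=c(\nu+1)$. Then $c\ge2$ and $c>\min\{k,p\}$.

Where $b>a$, the partial derivatives of $f$ in $x$, $a$ and $b$ have absolute value at most $b/(b-a)$. By (F2), $B$ is locally Lipschitz there, with $|\nabla B|=O(1/(b-a))$. The distance from $M+G$ to the set $\{\sigma_{r-\nu}=\sigma_{r+1}\}$ is at most $\sqrt n\,(b-a)$. Lemma 1 and (F1) therefore give, uniformly in $\alpha$,

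$$
\Pr_G[\,b-a\le h\,]=O(h^c). \tag{3}
$$

If $c>k$, apply (3) on an $h$-net of the cube. Since $b-a$ is Lipschitz in $\alpha$, it vanishes somewhere with probability $O(h^{c-k})$. Letting $h\to0$ shows that $B$ is almost surely Lipschitz.

Otherwise $c>p$. By (3) and Fubini's theorem, $\int(b-a)^{-p}\,d\alpha$ is almost surely finite. Since $c>1$, the net argument shows that $b>a$ almost surely along any fixed segment. By Fubini's theorem again, $B$ is almost surely Lipschitz on almost every axis-parallel segment. Hence it is $p$-regular.

**Lower bound.** We need the following lemma.

**Lemma 3.** *Let $q<\nu\le r$, $m=\nu+1$ and $C<\sqrt{m/(q+1)}$. There are $K_0,\epsilon>0$ and a compact set $N$ of upper triangular $m\times m$ matrices of trace one with the following property. For every continuous $A:N\to\mathbb R^{(r-\nu)\times(r-\nu)}$ whose singular values are at least $K_0$, the family $A(T)\oplus T$ is $C$-hard for scores with margin $\epsilon$.*

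*Proof.* Let $\mathcal T$ be the set of upper triangular $m\times m$ matrices with nonnegative diagonal and Frobenius norm one. We first claim that no continuous map $B$ from $\mathcal T$ to singular matrices satisfies $\|T-B(T)\|_F<1$ everywhere.

Such a map would have $\mathrm{tr}(B^\top T)>0$, and hence $B^\top T\ne0$. We could then define

$$
H_s(T)=\frac{T^\top\big(sI+(1-s)BB^\top\big)T}{s+(1-s)\|B^\top T\|_F^2},\qquad 0\le s\le1 .
$$

This is a homotopy into the symmetric matrices of trace one. That affine space has dimension $c(\nu)$, as does $\mathcal T$.

On the boundary of $\mathcal T$ within the unit sphere of triangular matrices, $T$ is singular, so $H_s(T)\ne I/m$. The Brouwer degree of $H_s$ at $I/m$ is therefore independent of $s$. By uniqueness of the Cholesky factorization, $H_1(T)=T^\top T$ maps the interior of $\mathcal T$ homeomorphically onto the positive definite matrices of trace one. Its degree is thus $\pm1$. But $H_0(T)$ is always singular, so its degree is $0$. This proves the claim.

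Now set

$$
\theta=C\sqrt{(q+1)/m}<1,\qquad \theta'=\frac{1+\theta}2,\qquad \epsilon=\frac{1-\theta}{4\sqrt m}.
$$

Choose $\zeta>0$ with $\zeta\sqrt m+\theta'(1+\zeta\sqrt m)<1$, and let

$$
N=\{(T+\zeta I)/\mathrm{tr}(T+\zeta I):T\in\mathcal T\}.
$$

Removing the $q+1$ smallest singular values of $T$ shows that $\mathrm{opt}_d(A\oplus T)\le\sqrt{(q+1)/m}\,\|T\|_F$. So a continuous solution $B$ satisfying (2) on $N$ has error at most $\theta\|T\|_F+\epsilon$. This is bounded independently of $A$.

For large $K_0$, the leading block $B_{11}$ is therefore invertible, and $\|B_{21}B_{11}^{-1}B_{12}\|_F\le\epsilon$. The Schur complement $B'=B_{22}-B_{21}B_{11}^{-1}B_{12}$ is continuous. It is singular because $B$ has order $r+1$ and rank at most $r$. If $\nu=r$, simply take $B'=B$.

Since $\|T\|_F\ge m^{-1/2}$ on $N$,

$$
\|T-B'\|_F\le\theta\|T\|_F+2\epsilon\le\theta'\|T\|_F .
$$

Undoing the trace normalization gives, for each $T\in\mathcal T$, a continuously varying singular matrix within $\theta'\|T+\zeta I\|_F$ of $T+\zeta I$. By the choice of $\zeta$, its distance from $T$ is less than $1$. This contradicts the claim. ∎

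If $\nu\le q$, the lower bound in Theorem 1 holds by definition. Otherwise, the set $N$ of Lemma 3 lies in an affine space of dimension $c(\nu)\le\min\{k,p\}$. Place it affinely in the cube, take $A=K_0I$, extend the family continuously, and apply Lemma 2. ∎

### Proof of Theorem 2

**Upper bound.** We may assume that $r=d+t$ and $n>r$. There are two cases:

- **Case I:** $t=k-1$.
- **Case II:** $t=\lfloor p\rfloor<k-1$. Here we first fix a cubical grid so fine that $M$ varies by at most $\epsilon$ on each cell. Let $\Gamma$ be the union of its $t$-dimensional faces.

*Step 1: general position.* Up to an arbitrarily small uniform error, replace $M$ by a polynomial family plus a generic constant matrix $G$. For a fixed semialgebraic set $\Lambda$ of parameters, Lemma 1 shows that the pairs $(\alpha,G)$ with $\alpha\in\Lambda$ and $\sigma_d=\sigma_{d+j}$ form a set of dimension at most $\dim\Lambda+n^2-c(j)$. Hence, for almost every $G$,

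$$
\dim\{\alpha\in\Lambda:\sigma_d=\sigma_{d+j}\}\le\dim\Lambda-c(j)\le\dim\Lambda-j-1\qquad(j\ge1). \tag{4}
$$

In Case II, use $\Lambda=\Gamma$. In Case I, use the whole cube. Let $\Xi$ be the projection of $\{\sigma_d=\sigma_{d+1}\}$ onto the first $k-1$ coordinates, and put

$$
\Gamma=(\Xi\times[0,1])\cup([0,1]^{k-1}\times\{0\}).
$$

By (4), $\dim\Xi\le k-2$, so $\dim\Gamma\le t$ in this case too.

Let $E(\alpha)$ be the sum of the eigenspaces of $MM^\top$ with eigenvalue at least $\sigma_d^2$. In both cases, the part of $\Gamma$ where $\dim E=d+j$ has dimension at most $t-j$, for every $j\ge0$.

*Step 2: a test matrix on $\Gamma$.* Call $\Omega\in\mathbb R^{n\times r}$ *good at $\alpha$* if $\Omega^\top$ is injective on $E(\alpha)$. By Step 1, the pairs $(\alpha,v)$ with $\alpha\in\Gamma$ and $v$ a unit vector of $E(\alpha)$ form a semialgebraic set of dimension at most $t+d-1=r-1$. For each pair, $\Omega^\top v=0$ imposes $r$ independent conditions on $\Omega$. Thus almost every constant matrix is good on all of $\Gamma$. Fix one such matrix $\Omega_0$.

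The condition $v\in E(\alpha)$ is the closed condition $(\sigma_d^2I-MM^\top)_+v=0$, where the subscript denotes the positive part of a symmetric matrix. The set where $\Omega_0$ is good is therefore relatively open.

*Step 3: extension to the cube in Case I.* Write $\alpha=(x,y)$ with $y\in[0,1]$. By compactness, $\Omega_0$ is good on $O\times[0,1]$ for some open neighborhood $O$ of $\Xi$. Choose a continuous $\chi:[0,1]^{k-1}\to[0,1]$ that equals $1$ near $\Xi$ and $0$ outside $O$.

For $x\notin\Xi$, the orthogonal projector $\Pi(x,y)$ onto $E(x,y)$ is smooth. Kato's transport equation [22],

$$
\partial_yQ=[\partial_y\Pi,\Pi]\,Q,\qquad Q(x,0)=I,
$$

has an orthogonal solution that is continuous in $(x,y)$ and carries $E(x,0)$ onto $E(x,y)$. Define

$$
\Omega(x,y)=Q(x,y)\,Q(x,\chi(x)y)^\top\,\Omega_0\quad(x\notin\Xi),\qquad \Omega(x,y)=\Omega_0\quad(x\in\Xi).
$$

This map is continuous, because it equals $\Omega_0$ near $\Xi\times[0,1]$. It is good at every $(x,y)$, because $\Omega_0$ is good at $(x,\chi(x)y)$.

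*Step 4: the factors.* We now have a continuous good $\Omega$ on a compact set $N$, which is the cube in Case I and $\Gamma$ in Case II. There is $g>0$ such that, throughout $N$, $\Omega^\top$ is injective on the range of

$$
H=(MM^\top-(\sigma_d^2-g)I)_+ .
$$

Otherwise, letting $g\to0$ and passing to a limit would give a unit vector of some $E(\alpha)$ annihilated by $\Omega(\alpha)^\top$.

Put $X=H\Omega$. Then $\ker X^\top=\ker H$, so the range of $X$ contains $E$. For $\lambda>0$, put $Y=M^\top X(X^\top X+\lambda I)^{-1}$. The error is

$$
\|M-XY^\top\|_F=\|\lambda(XX^\top+\lambda I)^{-1}M\|_F .
$$

As $\lambda\downarrow0$, this decreases to a limit at most $\mathrm{opt}_d(M)$. The open sets on which it is below $\mathrm{opt}_d(M)+\epsilon$ increase and cover $N$, so one $\lambda$ works on all of $N$. Approximate $X$ and $Y$ uniformly on $N$ by polynomials. This completes Case I.

*Step 5: extension from the skeleton in Case II.* Give each grid cell coordinates $\xi\in[-1,1]^k$, and let $s(\xi)$ be the $(t+1)$-th smallest of the numbers $|\xi_i|$. Where $s>0$, define

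$$
R(\xi)_i=\max\{-1,\min\{1,\xi_i/s(\xi)\}\}.
$$

This map sends each cell into its own $t$-dimensional faces, and the definitions agree on shared faces. It is locally Lipschitz where $s>0$, with gradient $O(1/s)$. The set $\{s\le h\}$ has volume $O(h^{t+1})$, and $p<t+1$, so the gradient lies in $L^p$. Almost every axis-parallel segment avoids $\{s=0\}$, because $t+1\ge2$.

Hence $(X\circ R,Y\circ R)$ is $p$-regular. By the choice of grid, it satisfies (2) with $C=1$ and additive error $O(\epsilon)$.

**Lower bound.** We use a characteristic-class obstruction.

**Lemma 4.** *Let $N=\mathbb{RP}^{i_1}\times\dots\times\mathbb{RP}^{i_a}$, with $a\le d$ and $\dim N>q$. Let $Z_0$ map a tuple of lines to the direct sum of their orthogonal projectors. For every continuous $A:N\to\mathbb R^{(d-a)\times(d-a)}$ whose singular values are at least $1$, and every $C$, the family $A\oplus Z_0$ is $C$-hard for vectors with margin $1/2$.*

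*Proof.* The family has rank $d$, so (2) requires error at most $1/2$. Its range $E$ is the sum of a trivial bundle and $a$ tautological line bundles. Every unit $v\in E$ satisfies $|v^\top(A\oplus Z_0)|\ge1$, and hence $X^\top v\ne0$. Thus $X^\top$ embeds $E$ in the trivial bundle of rank $r$, with a complement of rank $q$.

The mod 2 cohomology of $N$ is $\mathbb F_2[x_1,\dots,x_a]/(x_j^{i_j+1})$. By the Whitney sum formula [14], the total Stiefel–Whitney class of the complement is $\prod_j(1+x_j)^{-1}$. Its component in degree $\dim N$ is $\prod_jx_j^{i_j}\ne0$. A bundle of rank $q<\dim N$ has no nonzero class in that degree, a contradiction. ∎

Set $\tau=q+1$, $a=\min\{d,\tau\}$ and $N=(\mathbb{RP}^1)^{a-1}\times\mathbb{RP}^{\tau-a+1}$. By Whitney's theorem, $\mathbb{RP}^i$ embeds smoothly in $\mathbb R^{2i}$. If a compact manifold embeds in $\mathbb R^j$, then its product with a circle embeds in $\mathbb R^{j+1}$: move it into an open half-space and rotate about the boundary. So $N$ embeds in dimension $2\tau-a+1$.

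The hypotheses give $\tau\le k-1$ and $2\tau\le k+d-1$, so this dimension is at most $k$. They also give $\tau\le p$. Place $N$ in the cube, extend $I_{d-a}\oplus Z_0$ continuously, and apply Lemmas 4 and 2. ∎

### Proof of Theorem 3

We first show that (1) can imitate nonnegative affine families. Let $J$ denote the all-ones matrix.

**Lemma 5.** *Let $N\subset\mathbb R^{L-2}\times\mathbb R$ be compact. Let $F(x,z)=F_0(x)+zJ$ be a $b\times b$ family that is entrywise nonnegative on $N$, with $F_0$ affine. For every $\epsilon>0$, there are a connected simple undirected graph, a threshold $\delta$, a Lipschitz injection $\iota:N\to[0,1]^{L+1}$, a number $\gamma>0$, and constant matrices $U,V$ with orthonormal columns such that*

$$
\|\gamma M(\iota(x,z))-UF(x,z)V^\top\|_F\le\epsilon\quad\text{on }N .
$$

*Proof.* Enclose all values of $x$ in a simplex with barycentric coordinates $\beta_2(x),\dots,\beta_L(x)$. Write $F_0(x)=\sum_{l=2}^L\beta_l(x)Z_l$.

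*A kernel with prescribed moments.* Take a set of $b(L-1)+1$ types with the uniform probability measure. Choose orthonormal mean-zero functions $\phi_{s,i}$ on it, for $1\le s\le L-1$ and $1\le i\le b$. For distinct small numbers $\lambda_s>0$, the kernel

$$
\mathcal K(y,y')=1+\sum_{s,i}\lambda_s\phi_{s,i}(y)\phi_{s,i}(y')
$$

takes values in $[1/2,3/2]$. As an averaging operator, it satisfies $\mathcal K1=1$ and $\mathcal K\phi_{s,i}=\lambda_s\phi_{s,i}$.

Invert a Vandermonde matrix to find matrices $C_s$ with $Z_l=\sum_s\lambda_s^{l-2}C_s$ for $2\le l\le L$. For small $\eta>0$, the functions

$$
f_i=1+\sqrt\eta\sum_s\phi_{s,i},\qquad g_j=1+\sqrt\eta\sum_{s,i}C_s(i,j)\phi_{s,i}
$$

take values in $[1/2,3/2]$ and satisfy $\langle\mathcal K^{l-2}f_i,g_j\rangle=1+\eta Z_l(i,j)$.

*The graph.* Take $h$ *hubs*, divided equally among the types. For each $i\le b$, add a class of $n_1=\lceil h^{1.2}\rceil$ *row nodes* and a class of $n_2=\lceil h^{1.1}\rceil$ *column nodes*. Add edges independently as follows:

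- Join hubs of types $y$ and $y'$ with probability $\mathcal K(y,y')/2$.
- Join a row node of class $i$ to a hub of type $y$ with probability $h^{-0.4}f_i(y)$.
- Join a column node of class $j$ to a hub of type $y$ with probability $h^{-0.3}g_j(y)$.

Consider the number of neighbors of each node in each type or class, and the number of common hub neighbors of each pair of distinct nodes. Every nonzero expectation among these counts is $\Omega(h^{0.2})$. By Chernoff's inequality and a union bound, we may fix a graph in which all counts are $1+o(1)$ times their expectations as $h\to\infty$.

This graph is connected. Its hubs, row nodes and column nodes have degrees asymptotic to $h/2$, $h^{0.6}$ and $h^{0.7}$, respectively. Each hub has $O(h^{0.8})$ neighbors that are not hubs.

*Transition probabilities.* For a row node $u$ of class $i$ and $2\le l\le L$, we claim that, uniformly,

$$
P^l(u,v)=\begin{cases}
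(1+o(1))\,h^{-1}(\mathcal K^{l-1}f_i)(y), & v\text{ a hub of type }y,\\
(1+o(1))\,2h^{-1.3}\langle\mathcal K^{l-2}f_i,g_j\rangle, & v\text{ a column node of class }j,\\
O(h^{-1.4}), & v\ne u\text{ a row node.}
\end{cases} \tag{5}
$$

For $l=2$, the probability is asymptotic to the number of common hub neighbors divided by $h^{0.6}\cdot h/2$, which gives (5).

For the induction step, sum over the previous node of the walk. Summing the first line over hub neighbors gives the claimed terms in all three cases. If $v$ is a hub, the previous node may also be a non-hub. Each such node other than $u$ contributes $O(h^{-2})$, for a total of $O(h^{-1.2})$. The node $u$ contributes $O(h^{-1.6})$, since $P^l(u,u)=O(h^{-1})$. Both amounts are $o(h^{-1})$, which proves (5).

*The stopping probabilities.* Set $\delta=h^{-1.3}$, $w_0=w_1=0$ and $w_l=\frac12e^{\eta z}\beta_l(x)$ for $l\ge2$. For small $\eta$, the weights sum to less than one on $N$. Hence $\alpha_l=w_l/(1-\sum_{i<l}w_i)$ defines a Lipschitz injection $\iota$.

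For a row node $u$ of class $i$ and a column node $v$ of class $j$, (5) gives

$$
S(u,v)/\delta=(1+o(1))\,e^{\eta z}\big(1+\eta F_0(x)_{ij}\big).
$$

Since $F\ge0$, it follows that $M(u,v)=\eta F(x,z)_{ij}+O(\eta^2)+o(1)$.

The entries of $S$ between distinct row nodes are $O(h^{-1.4})$. By reversibility, so are the entries from column nodes to row nodes. All of these are below $\delta$ and vanish in $M$. The remaining entries involve a hub, join two column nodes, or lie on the diagonal. There are $O(h^{2.2})$ of them, each at most $\log(1/\delta)$, so their squares sum to $o(n_1n_2)$.

Let the columns of $U$ and $V$ be the normalized indicators of the row classes and the column classes. Put $\gamma=1/(\eta\sqrt{n_1n_2})$. The required difference is then $O(\eta)+o(1)$. Choose $\eta$ small, and then $h$ large. ∎

Call a family $Z$ *stably $C$-hard* if $\kappa\oplus Z$ is $C$-hard, with one common margin, for all continuous scalar functions $\kappa$ above some constant. The next lemma uses this extra dimension to remove the sign restriction.

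**Lemma 6.** *Let $Z(x,z)=Z'(x)+z\,\mathbf e_i\mathbf e_j^\top$, with $Z'$ affine, be stably $C'$-hard on a compact set $N\subset\mathbb R^{L-2}\times\mathbb R$. For every $C<C'$, some family (1) on a connected simple undirected graph is $C$-hard on an injective Lipschitz image of $N$.*

*Proof.* Add a coordinate numbered $0$, and consider

$$
\widehat Z=(K\oplus Z'(x))+z(\Lambda\mathbf e_0+\mathbf e_i)(\Lambda\mathbf e_0+\mathbf e_j)^\top .
$$

Choose orthogonal matrices $O_1,O_2$ that send $\Lambda\mathbf e_0+\mathbf e_i$ and $\Lambda\mathbf e_0+\mathbf e_j$, respectively, to a positive multiple of the all-ones vector. Fix $\Lambda$ so large that $O_1\mathbf e_0$ and $O_2\mathbf e_0$ are entrywise positive. For large $K$, the family $O_1\widehat ZO_2^\top$ is then entrywise positive on $N$. After scaling, it has the form required by Lemma 5.

Eliminating the off-diagonal entries of row and column $0$ gives

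$$
\widehat Z=U_K\Big((K+z\Lambda^2)\oplus\big(Z+O(1/K)\big)\Big)V_K,\qquad U_K,V_K=I+O(1/K).
$$

By (H2) and (H3), $\widehat Z$ is $C$-hard for large $K$. Lemma 5, (H1) and (H2) transfer this hardness to (1). ∎

It remains to supply a stably hard affine family for each part of the theorem. Lemmas 6 and 2 then give the conclusion.

**Part 1.** We may assume that $\nu'>q$. Given $C<\sqrt{(\nu'+1)/(q+1)}$, choose $C'$ strictly between these two numbers. By Lemma 3, the affine family $K_0I_{r-\nu'-1}\oplus T$ is stably $C'$-hard. It has $c(\nu')\le\min\{L-1,p\}$ parameters. Take $z=T_{12}$, and collect the other parameters in $x$.

**Part 2.** Put $\tau=q+1$, so that $\tau\le\min\{p,d-1\}$ and $2\tau\le L-2$. The projectors onto lines in the plane are

$$
\frac12\begin{pmatrix}1+x_1&x_2\\x_2&1-x_1\end{pmatrix},\qquad x_1^2+x_2^2=1 .
$$

Thus the family $Z_0$ on $(\mathbb{RP}^1)^\tau$ is affine in $2\tau$ variables. By Lemma 4, $I_{d-1-\tau}\oplus Z_0$ is stably $C'$-hard for every $C'$. Take $z=0$ on $N$.

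**Part 3.** Put $\tau=q+1\le\min\{p,L-3\}$. As in the proof of Theorem 2, embed $N=(\mathbb{RP}^1)^\tau$ in $\mathbb R^{\tau+1}\subseteq\mathbb R^{L-2}$. Choose a polynomial family $Z$ within distance $1/(12C+4)$ of $Z_0$ on $N$.

We now linearize $Z$ in the standard way. List the monomials of degree at most $\deg Z$ in order of degree, forming a vector $\phi(x)$. Each monomial other than $1$ is a variable times an earlier monomial. Hence $A_0(x)\phi(x)=\mathbf e_1$ for an affine, unit lower triangular matrix $A_0(x)$. With $A=A_0\otimes I$, we can therefore write $Z=H_1A^{-1}H_2$ for constant matrices $H_1,H_2$. The affine family

$$
Z_K=\begin{pmatrix}K^2A&-KH_2\\KH_1&0\end{pmatrix}
=\begin{pmatrix}I&0\\H_1A^{-1}/K&I\end{pmatrix}
\begin{pmatrix}K^2A&0\\0&Z\end{pmatrix}
\begin{pmatrix}I&-A^{-1}H_2/K\\0&I\end{pmatrix}
$$

has outer factors that tend uniformly to the identity on $N$ as $K\to\infty$.

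Let $s$ be the order of $A$, and suppose that $d\ge s+\tau+1$. Apply Lemma 4 with ratio $3C$, and then (H2) and (H3). For large $K$, this shows that $I_{d-s-\tau-1}\oplus Z_K$ is stably $2C$-hard. Again take $z=0$ on $N$. Only finitely many values of $\tau$ occur, so the required lower bound on $d$ depends only on $L$ and $C$. ∎

### Proof of Theorem 4

We may assume that $U=V=I$ and $n>d$. Fix $\Omega\in\mathbb R^{n\times d}$ whose $d\times d$ minors are all nonzero. For $K>0$, define the smooth factors

$$
X=\mathrm{diag}\big(e^{K\lambda_i^2}\big)\,\Omega,\qquad Y=M^\top X(X^\top X)^{-1}.
$$

Let $\Pi$ be the orthogonal projector onto the range of $X$. The squared error is $\sum_i\lambda_i^2(1-\Pi_{ii})$.

By the Cauchy–Binet formula, $\Pi_{ii}=\Pr[i\in I]$, where the random $d$-element set $I$ has probability proportional to $\det(\Omega_I)^2\exp(2K\sum_{i\in I}\lambda_i^2)$. The squared error is therefore $\mathbb E\sum_{i\notin I}\lambda_i^2$.

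A set $I$ for which this sum exceeds $\mathrm{opt}_d(M)^2$ by $\Delta$ has probability $O(e^{-2K\Delta})$, with a constant depending only on $\Omega$. Since $\Delta e^{-2K\Delta}\le1/K$ and there are finitely many sets, the squared error is at most $\mathrm{opt}_d(M)^2+O(1/K)$, uniformly in $\alpha$. Taking $K$ large proves the theorem. ∎
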